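\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\cs}{c_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Exact Price of Unknown Feature Covariances in Camera Pose
Estimation from Points and Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Camera pose estimators reach the Cram\'er--Rao bound (CRB) by weighting each
point or line with the inverse of its noise covariance. These covariances
differ between features, and a single residual cannot determine them. We
compute how much accuracy is lost when they are unavailable. Let each of $N$
correspondences have its own unknown Gaussian error ellipse, with unknown size
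and orientation and with axis ratio at most $\alpha$. Under regularity
conditions, the smallest multiple of the known-covariance CRB that can be
guaranteed to bound the mean squared error matrix is
$(\cs(\alpha)+o(1))\ln N$. The constant is given by a variational formula and
depends neither on the scene nor on the proportion of points and lines. It
satisfies $\cs(1)=1/4$ and $\cs(\alpha)\sim\alpha^{3/2}/(4\pi)$ as
$\alpha\to\infty$. One two-stage estimator attains this limit for every
$\alpha$, without noise information and in $N\,\mathrm{polylog}\,N$ time. The
first stage anneals a Cauchy loss and has a guarantee for every $N\ge3$. The
second is a single Gauss--Newton step with a score learned from the residuals.
When all points share one covariance and all lines share another, the same
estimator attains the CRB itself.
\end{abstract}

\section{Introduction}
\subsection{Background}
The perspective-$n$-point-and-line (PnPL) problem asks for the pose of a
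calibrated camera, given the images of known 3D points and lines. It is solved
at every frame by many localization and mapping systems. Under Gaussian noise,
its accuracy is limited by the Cram\'er--Rao bound (CRB), and the standard way
to approach this bound is covariance-weighted least squares.

The weights are the difficulty. Zeng \emph{et al.}~\cite{fuse} estimate them
from the correspondences, assuming one noise variance for all points and one
for all line endpoints. Real features are less uniform. Their accuracy varies
with contrast, blur and detection scale. A point near an edge is located better
across the edge than along it, and the endpoint errors of a fitted segment are
unequal and correlated. In general, each correspondence therefore supplies two
equations and brings three unknown covariance entries. Collecting more features
does not make these entries estimable.

One can try to obtain the covariances from image gradients or from a trained
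network. Whether this is necessary is an old question in geometric vision,
raised by Kanazawa and Kanatani~\cite{kanazawa} and by Brooks
\emph{et al.}~\cite{brooks} and examined there by experiment. To settle it, one
must compare the known-covariance CRB with the best estimator that has no
covariance information. We make this comparison for PnPL, including the leading
constant.

\subsection{Related work}
\textbf{Pose estimation with supplied covariances:}
The solvers in~\cite{ferraz,urban} use a separate covariance for each image
point, and the solver in~\cite{vakhitov} also handles lines. All of them take
the covariances as input.

\textbf{Pose estimation with estimated covariances:}
CPnP~\cite{cpnp} estimates one variance and FUSE-PnPL~\cite{fuse} estimates
two. Each then refines a consistent initial pose by one Gauss--Newton (GN)
step. GMLPnP~\cite{zhan} estimates an anisotropic covariance shared by all
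points. In these models the number of noise parameters does not grow with $N$.

\textbf{Estimation with many unknown variances:}
Bartlett~\cite{bartlett} and Neyman and Scott~\cite{neyman} studied a common
mean observed in groups of size $k$, each with its own variance. Their
estimating equation loses a factor $k/(k-2)$ and degenerates at $k=2$, the
number of equations supplied by a point or a line. Single observations with
unknown variances are studied in~\cite{chierichetti,compton,han}, and scalar
regression in~\cite{schramm}. The closest result is that of Compton and
Valiant~\cite[Theorem~1.3]{compton}. For spherical Gaussians in the plane, they
estimate a common mean within a polylogarithmic factor of the known-variance
error, computed without the best sample. Their theorem permits a few dominant
samples, which our sharp result excludes. It does not identify the factor and
does not treat unknown ellipses.

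\textbf{Techniques:}
We take the two-stage architecture and the endpoint description of line noise
from~\cite{fuse}. Annealing a robust loss is graduated
non-convexity~\cite{blake}. Learning a score from a growing family of moment
conditions follows~\cite{hansen,newey}, and pairing a score with a least
informative distribution follows Huber~\cite{huber}. For $\alpha=1$, the square
root of our least informative density is a smoothed form of Moser's logarithmic
test function~\cite{moser}. The duality used for $\alpha>1$ is akin to that in
Busemann's isoperimetric problem~\cite{busemann}.

\subsection{Main results}
Let $\Pi_N(\alpha)$ be the smallest factor for which some estimator has mean
squared error (MSE) matrix at most $\Pi_N(\alpha)\cdot\mathrm{CRB}$, for all
admissible covariances with axis ratio at most $\alpha$.
Section~\ref{sec:problem} gives the precise definition. We prove that
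\begin{equation}\label{eq:main}
\Pi_N(\alpha)=(\cs(\alpha)+o(1))\ln N,\qquad
\cs(1)=\frac14,\qquad
\cs(\alpha)\sim\frac{\alpha^{3/2}}{4\pi}\quad(\alpha\to\infty).
\end{equation}
The contributions are the following.
\begin{enumerate}
\item[(i)] We give a global estimator whose tail bound is Chebyshev's bound at
the CRB, multiplied by $O(\ln N)$. A version of this bound holds for every
$N\ge3$ and arbitrarily unequal noise levels (Theorem~\ref{thm:init}).
\item[(ii)] We express $\cs(\alpha)$ through a convex program over ellipse
shapes and derive closed-form bounds for it (Theorem~\ref{thm:const}).
\item[(iii)] We show that one further step attains~\eqref{eq:main} without
knowing $\alpha$. It also yields a valid confidence ellipsoid, and it attains
the CRB when the noise is homogeneous (Theorem~\ref{thm:upper}).
\item[(iv)] We prove the matching lower bound for all estimators and every
regular scene (Theorem~\ref{thm:lower}).
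\end{enumerate}

\section{Preliminaries}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean or Frobenius norm, and also for the size
of a set or the mass of a measure. The positive semidefinite order is
$\preceq$. Put
\[
\ell=\ln N,\qquad \kappa=\lceil\exp\sqrt\ell\,\rceil,\qquad
e_\varphi=(\cos\varphi,\sin\varphi)^\top .
\]
Thus $\kappa$ grows faster than every power of $\ell$ and more slowly than
every positive power of $N$. Positive constants $c,C$ may change between
occurrences. They depend only on quantities that are fixed as $N$ grows,
including $\alpha$. We write $X\asymp Y$ for $cY\le X\le CY$, and
\[
X\lesssim Y\quad\text{for}\quad |X|\le C\ell^{C}Y .
\]
All $o(1)$ terms are uniform over the instances considered.

\subsection{Some tools from probability and statistics}
\textbf{Overwhelming probability.} An event holds with overwhelming probability
(w.o.p.) if it fails with probability at most $C\exp(-c\ell^2)$. This property
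survives intersections of $N^C$ events.

\textbf{Bernstein's inequality}~\cite{blm}\textbf{.} If $X_i$ are independent,
$|X_i|\le b$ and $\sum_i\operatorname{Var}X_i\le v$, then w.o.p.
\begin{equation}\label{eq:bern}
\Big|\sum_i(X_i-\E X_i)\Big|\le C(\ell\sqrt v+\ell^2b).
\end{equation}

\textbf{Gaussian Poincar\'e inequality}~\cite{blm}\textbf{.} If
$\eps\sim\mathcal N(a,\Sigma)$ and $f$ is $b$-Lipschitz, then
$\operatorname{Var}f(\eps)\le b^2\lambda_{\max}(\Sigma)$.

\textbf{Van Trees inequality}~\cite{gill}\textbf{.} Suppose a smooth family of
positive densities, indexed by $\vartheta\in[-b,b]$, has Fisher information at
most $\mathcal I$. Under the prior $b^{-1}\cos^2(\pi\vartheta/2b)$, every
estimator satisfies
\begin{equation}\label{eq:vt}
\E(\hat\vartheta-\vartheta)^2\ge(\mathcal I+\pi^2/b^2)^{-1}.
\end{equation}

\subsection{Rigid transformation}
A pose is $\theta=(\mathbf R,\mathbf t)\in\mathrm{SO}(3)\times\R^3$. For
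$\delta=(\delta_1,\delta_2)\in\R^6$, let
$\theta\oplus\delta=(\mathbf R\exp(\delta_1^\wedge),\mathbf t+\delta_2)$, where
$\delta_1^\wedge$ is the cross-product matrix. Let $\theta'\ominus\theta$ be a
shortest $\delta$ with $\theta'=\theta\oplus\delta$, and let
$d(\theta,\theta')$ be its length. The derivative $Df(\theta)$ is that of
$\delta\mapsto f(\theta\oplus\delta)$ at zero. For $|\delta|,|\delta'|\le1$,
\begin{equation}\label{eq:bch}
(\theta\oplus\delta)\oplus\delta'
=\theta\oplus\big(\delta+\delta'+O(|\delta||\delta'|)\big).
\end{equation}

\section{Problem formulation}\label{sec:problem}
\subsection{Point and line measurement models}
We use normalized image coordinates. The map consists of $N$ known 3D features,
of which $m\in[0,N]$ are lines. The true pose is $\theta^o$, and the errors of
different features are independent.

A point $X_i$ observed at $x_i$ has the residual
\[
r_i(\theta)=x_i-[\mathbf RX_i+\mathbf t]_{1:2}/[\mathbf RX_i+\mathbf t]_3 .
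\]
Its measurement error is $\mathcal N(0,\Sigma_i)$.

A line with Pl\"ucker coordinates $\mathbf L_i$ projects to
$l_i(\theta)=[\mathbf R\ \ \mathbf t^\wedge\mathbf R]\mathbf L_i$. We observe
noisy versions $p_i,q_i$ of two unknown points $p_i^o,q_i^o$ on the true image
line. The residual consists of their signed distances to the projected line:
\[
r_i(\theta)=\frac1{|[l_i(\theta)]_{1:2}|}
\begin{bmatrix}p_i^\top&1\\q_i^\top&1\end{bmatrix}l_i(\theta).
\]
The two columns of $E_i=[p_i-p_i^o\ \ q_i-q_i^o]^\top$ are independent
$\mathcal N(0,\Sigma_i)$ vectors. Hence $\Sigma_i$ describes the sizes of the
two endpoint errors and their correlation. The model of~\cite{fuse} is the case
$\Sigma_i=\sigma_p^2I$ for points and $\Sigma_i=\sigma_l^2I$ for lines.

Both residuals have the form
\begin{equation}\label{eq:model}
r_i(\theta)=a_i(\theta)+E_in_i(\theta)\sim\mathcal N(a_i(\theta),\Sigma_i),
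\qquad a_i(\theta^o)=0,\quad |n_i(\theta)|=1 .
\end{equation}
Here $a_i$ is the noise-free residual. For a line, $n_i$ is the unit normal of
its projection. For a point, $n_i=(1,0)^\top$ and the second column of $E_i$ is
unused. We set
\[
\eps_i=r_i(\theta^o),\qquad J_i=Da_i(\theta^o),\qquad
F=\sum_iJ_i^\top\Sigma_i^{-1}J_i .
\]
The tangential error $E_in_i(\theta)^\perp$ is independent of $r_i(\theta)$.
After the positions of the endpoints along their lines are eliminated, the CRB
for known covariances is therefore $F^{-1}$.

\subsection{Minimax problem}
Separate size from shape by writing $\Sigma_i=\sigma_i^2M_i^{-1}$ with
$\det M_i=1$. The error ellipse has axis ratio at most $\alpha$ exactly when
$M_i$ belongs to
\[
\mathcal M_\alpha=\{M=M^\top:\ \det M=1,\
\alpha^{-1}I\preceq M\preceq\alpha I\}.
\]
Let $S=\sum_i\sigma_i^{-2}$ be the total precision and
$\sigma_{\min}=\min_i\sigma_i$. Fix a known search region $\Theta$, which is a
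finite union of compact coordinate boxes, a compact neighborhood $\Theta^+$ of
it, and constants $c_0>0$ and $C_0\ge1$.

\begin{assumption}[Boundedness]\label{as:1}
We have $\theta^o\in\Theta$, $0<\sigma_i\le1$ and $M_i\in\mathcal M_\alpha$.
The vectors $X_i,\mathbf L_i,p_i^o,q_i^o$ have norm at most $C_0$. On
$\Theta^+$, all point depths and all $|[l_i]_{1:2}|$ are at least $c_0$.
\end{assumption}

Consequently $a_i$, $n_i$ and their first three derivatives are uniformly
bounded on $\Theta^+$.

\begin{assumption}[Pose identifiability]\label{as:2}
For all $\theta\in\Theta^+$ and all scales $t\ge0$,
\begin{equation}\label{eq:ident}
\sum_i\frac{|a_i(\theta)|^2}{t^2+\sigma_i^2}\ \ge\
c_0\,d(\theta,\theta^o)^2\sum_i\frac1{t^2+\sigma_i^2}.
\end{equation}
\end{assumption}

For equal noise levels, this is the usual quadratic growth of the reprojection
error. In general, it also prevents the precise features from forming a
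degenerate configuration. It implies $cSI\preceq F\preceq CSI$.

\begin{assumption}[Spread of precision]\label{as:3}
We have $\sigma_{\min}\ge N^{-C_0}$ and
$S\ge\kappa^2(\sigma_{\min}^{-2}+m)$.
\end{assumption}

\begin{remark}
The term $\sigma_{\min}^{-2}$ limits each feature to a fraction
$\kappa^{-2}=N^{-o(1)}$ of the total precision. The noise levels may still
differ by powers of $N$. The term $m$ is a small-noise condition that is absent
for points alone. It makes the errors along the lines negligible. For one-pixel
noise and a focal length of $1000$ pixels, $S/m\ge10^6$.
\end{remark}

An \emph{instance} on a given map consists of the true pose, the true endpoints
and all covariances. With $\Delta=\hat\theta\ominus\theta^o$, define
\begin{equation}\label{eq:price}
\Pi_N(\alpha)=\inf_{\hat\theta}\ \sup\
\lambda_{\max}\big(F^{1/2}\,\E[\Delta\Delta^\top]\,F^{1/2}\big).
\end{equation}
The supremum is over instances satisfying Assumptions~\ref{as:1}--\ref{as:3}.
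The infimum is over all estimators, biased or not.

We call a sequence of maps \emph{regular} if, for some fixed interior pose
$\theta^*$ of $\Theta$, each map has an instance with $\theta^o=\theta^*$ and
equal noise levels that satisfies Assumptions~\ref{as:1} and~\ref{as:2} with a
margin. The margin means that the endpoints have norm at most $C_0/2$ and
that~\eqref{eq:ident} holds with $2c_0$.

\section{Algorithm framework}
The algorithm receives the correspondences and $\Theta$. It has three
components, none of which estimates an individual covariance.

\emph{(1) Initial pose.} A Cauchy loss is minimized repeatedly while its scale
and the search radius are halved. This gives $\tilde\theta$
(Section~\ref{sec:init}).

\emph{(2) Precision estimation.} Let $\hat h$ be the $\kappa$-th smallest of
the numbers $|r_i(\tilde\theta)|$. A small disc of radius $t$ contains about
$t^2S/2$ residuals, whatever the shapes of the ellipses. We therefore set
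$\hat S=2\kappa/\hat h^2$.

\emph{(3) One-step refinement.} Every bounded odd function of a residual has
mean zero at the true pose. We form such moment conditions at all scales above
$\hat h$, weight them by their empirical covariance, and take one GN step
(Section~\ref{sec:sharp}).

\section{Consistent estimator design}\label{sec:init}
Define
\[
\mathcal L_t(\theta)=\sum_i\ln\Big(1+\frac{|r_i(\theta)|^2}{2t^2}\Big),\qquad
K(t)=\sum_i\frac{t^2}{t^2+\sigma_i^2}.
\]
Let $t_j=2^{-j}\operatorname{diam}\Theta$ and $0<\eta\le1$. Using lattices in
the boxes of $\Theta$, choose grids $\mathcal G_j\subset\Theta$ such that every
pose in $\Theta$ is within $\eta t_j$ of $\mathcal G_j$, and every ball of
radius $3t_j$ contains at most $C\eta^{-6}$ grid points. Starting from any
$\theta_0\in\Theta$, compute
\begin{equation}\label{eq:anneal}
\theta_{j+1}\in\arg\min\{\mathcal L_{t_j}(\theta):\
\theta\in\mathcal G_j,\ d(\theta,\theta_j)\le2t_j\},
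\end{equation}
and return $\tilde\theta=\theta_{j_{\max}}$. Each round costs $O(\eta^{-6}N)$
operations.

\begin{theorem}\label{thm:init}
Under Assumption~\ref{as:1} there are constants $\eta_0,C>0$ with the following
properties.
\begin{enumerate}
\item[(a)] Let $N\ge3$, $\eta\le\eta_0$ and $j\le j_{\max}$.
If~\eqref{eq:ident} holds for all $t\ge t_j$, then
\[
\mathbb P\big(d(\tilde\theta,\theta^o)>5t_j\big)\le
C\eta^{-6}\,\frac{\ln N}{K(t_j)} .
\]
\item[(b)] If Assumptions~\ref{as:2} and~\ref{as:3} hold, $\eta=1/\ell$ and
$j_{\max}=\lceil\ell^2\rceil$, then
$d(\tilde\theta,\theta^o)\le C\ell^2/\sqrt S$ w.o.p.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:init} contains the proof.

For $t\le\sigma_{\min}$ we have $K(t)\ge t^2S/2$. With fixed $\eta$ and under
Assumption~\ref{as:2}, the bound in~(a) is then
$C\ln N\cdot\operatorname{tr}(F^{-1})/t_j^2$. Additional rounds never
invalidate it, so the final scale need not be matched to the noise. From now on
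we use the parameters in~(b).

\section{Asymptotically minimax solution}\label{sec:sharp}
\subsection{The constant}
For functions on the circle, let
$\ip fg=\pi^{-1}\int_0^{2\pi}fg\,d\varphi$, with norm $\|\cdot\|$. We call $f$
odd if $f(\varphi+\pi)=-f(\varphi)$. To a shape $M$, and to a finite
nonnegative measure $\nu$ on $\mathcal M_\alpha$, attach the odd functions
\[
f_M(\varphi)=\frac{[Me_\varphi]_1}{e_\varphi^\top Me_\varphi},\qquad
f_\nu=\int f_M\,d\nu(M).
\]
For $x\ge0$ define
\begin{equation}\label{eq:gamma}
\gamma(x)=\sup_{\|f_\nu\|\le1}\int(x+M_{11})\,d\nu(M),\qquad
T=\int_0^\infty\frac{dx}{\gamma(x)^2},\qquad
\cs(\alpha)=\frac1{4T}.
\end{equation}
The maximizers of this convex program will give the least informative noise,
and their optimality conditions will give the best score.

\begin{lemma}\label{lem:dual}
The function $\gamma$ is finite and convex, and $\gamma(x)\ge1+x$. The supremum
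is attained by a measure $\nu^x$ with $\|f_{\nu^x}\|=1$ and $|\nu^x|\le C$, and
$|\nu^x|$ is a subgradient of $\gamma$ at $x$. The function
$g^x=\gamma(x)f_{\nu^x}$ depends continuously on $x$ in norm and satisfies
\begin{equation}\label{eq:cert}
\ip{g^x}{f_M}\ge x+M_{11}\qquad\text{for all }M\in\mathcal M_\alpha .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:const}
We have $\cs(1)=1/4$. For $\alpha>1$,
\[
\frac{\alpha+1}8\le\cs(\alpha)\le\frac14\left[\frac{4\alpha}{(\alpha+1)^3}
+\frac{2\sqrt\alpha}{\alpha^2-1}
\arctan\frac{\alpha-1}{2\sqrt\alpha}\right]^{-1}.
\]
As $\alpha\to\infty$,
$\cs(\alpha)=(1+O(\alpha^{-1/2}))\,\alpha^{3/2}/(4\pi)$.
\end{theorem}
Both statements are proved in Appendix~\ref{app:const}. For example,
$0.375\le\cs(2)\le0.406$ and $0.5\le\cs(3)\le0.604$.

\subsection{One-step refinement}
Assumptions~\ref{as:1}--\ref{as:3} are in force in this subsection. Fix a
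smooth function $\omega\ge0$, supported on $[-1,1]$, whose integer translates
sum to one. For $y=(J,u,e)\in\R^{2\times6}\times\R\times\R^2=\R^{15}$ and
$k\in\mathbb Z^{15}$, put $\Phi_k(y)=\prod_j\omega(\ell^4y_j-k_j)$. Retain the
indices $k$ whose center $k/\ell^4=(J,u,e)$ satisfies $|J|\le\ell$,
$-\ell^2\le u\le\ln\ell$ and $|e|\le2$.

An \emph{atom} $b$ is a retained index together with a feature type, point or
line. Its scale is $\rho_b=\exp u$, where $u$ is the coordinate of its center.
On features of that type set
\[
\Psi_b(J,r)=\frac{\Phi_k(J,\ln|r|,r/|r|)-\Phi_k(J,\ln|r|,-r/|r|)}{2|r|},
\]
with $\Psi_b(J,0)=0$. On the other type set $\Psi_b=0$. The number $P$ of atoms
satisfies $P\lesssim1$. Let $\Psi^h$ be the vector with entries
$\min\{1,(\rho_b/h-1)_+\}\Psi_b$, so that scales below $h$ are switched off.

With $\tilde r_i=r_i(\tilde\theta)$ and $\tilde J_i=Dr_i(\tilde\theta)$,
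compute
\[
\hat z=\sum_i\Psi^{\hat h}(\tilde J_i,\tilde r_i),\qquad
\hat A=\sum_i\partial_r\Psi^{\hat h}(\tilde J_i,\tilde r_i)\tilde J_i,\qquad
\hat B=\sum_i(\Psi^{\hat h}\Psi^{\hat h\top})(\tilde J_i,\tilde r_i).
\]
The final estimate is
\begin{equation}\label{eq:step}
\hat W=\Big(\hat B+\frac{\hat S}{P\ell^4}I\Big)^{-1},\qquad
\hat G=\hat A^\top\hat W\hat A,\qquad
\hat\theta=\tilde\theta\oplus\big(-\hat G^{-1}\hat A^\top\hat W\hat z\big).
\end{equation}
If the step is undefined or longer than one, we return $\tilde\theta$.

For the analysis, put $h=\sqrt{2\kappa/S}$ and
\[
z=\sum_i\Psi^h(J_i,\eps_i),\qquad
A=\sum_i\E[\partial_r\Psi^h(J_i,\eps_i)]J_i,\qquad B=\E[zz^\top].
\]
Define $W$ and $G$ from $A,B,S$ as in~\eqref{eq:step}.

\begin{lemma}\label{lem:lin}
We have $A,B\lesssim S$. With $\delta=\tilde\theta\ominus\theta^o$, w.o.p.
\[
z\lesssim\sqrt S,\qquad \hat z-z-A\delta\lesssim\sqrt{S/\kappa},\qquad
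\hat S-S,\ \hat A-A,\ \hat B-B\lesssim S/\sqrt\kappa .
\]
\end{lemma}

\begin{lemma}\label{lem:info}
We have
\[
\frac{1-o(1)}{\cs(\alpha)\ln N}\,F\preceq G\preceq F .
\]
If $\Sigma_i$ depends only on the type of feature $i$, then
$G\succeq(1-o(1))F$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For every fixed $\alpha\ge1$, uniformly under
Assumptions~\ref{as:1}--\ref{as:3}, the estimator~\eqref{eq:step} satisfies
\[
\E[\Delta\Delta^\top]\preceq(\cs(\alpha)+o(1))\ln N\cdot F^{-1}.
\]
If $\Sigma_i$ depends only on the feature type, then
$\E[\Delta\Delta^\top]\preceq(1+o(1))F^{-1}$. In either case, for every $x>0$,
\[
\mathbb P(\Delta^\top\hat G\Delta\le x)\ge\mathbb P(\chi_6^2\le x)-o(1).
\]
\end{theorem}
These three statements are proved in
Appendices~\ref{app:lin}--\ref{app:upper}.

The first stage takes $O(N\ell^8)$ operations. Each feature activates a bounded
number of atoms, so the remaining work is $O(N+P^3)$. The total is
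$N\,\mathrm{polylog}\,N$. The algorithm uses none of $\alpha,c_0,C_0$.

\subsection{Matching lower bound}
\begin{theorem}\label{thm:lower}
For every fixed $\alpha\ge1$ and every regular sequence of maps,
$\Pi_N(\alpha)\ge(\cs(\alpha)-o(1))\ln N$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Together with
Theorems~\ref{thm:const} and~\ref{thm:upper}, it gives the main result.

\begin{corollary}
Formula~\eqref{eq:main} holds for every regular sequence of maps, with any
proportion of points and lines, and the estimator~\eqref{eq:step} is
asymptotically minimax.
\end{corollary}

\begin{remark}
The hard instances spread their noise levels over a range of ratio
$N^{1/2-o(1)}$. A small residual may then come from a precise feature or from
one of many coarser features. For large $\alpha$ there is a second ambiguity.
Features that are precise in the direction of the image motion are hidden among
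features that are precise only across it. Balancing the two kinds produces the
exponent $3/2$.
\end{remark}

\section{Conclusion}
Knowing every feature covariance reduces the MSE of pose estimation by a factor
of at most $(\cs(\alpha)+o(1))\ln N$, and this factor cannot be improved. It
grows slowly with the number of features, however unequal their admissible
noise levels are, but it grows as $\alpha^{3/2}$ with the elongation of their
error ellipses.

The sharp result is asymptotic, with $\alpha$ fixed. For lines it needs the
small-noise part of Assumption~\ref{as:3}, although Theorem~\ref{thm:init}(a)
does not. The grids and atoms were chosen to keep the proofs short and are too
numerous for real-time use. We have not run experiments. A compact
implementation and the lower-order terms in~\eqref{eq:main} remain open.

\appendices
\section{Proof of Theorem~\ref{thm:init}}\label{app:init}
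Fix a round $k<j$, let $t=t_k$ and $K_k=K(t_k)$, and take $\theta\in\Theta$
with $d=d(\theta,\theta^o)\le3t$. Assumption~\ref{as:1} gives
$|a_i(\theta)|+|n_i(\theta)-n_i(\theta^o)|\le Cd$. Put
\[
\varrho(r)=\ln(1+|r|^2/2t^2),\qquad
Y_i=\varrho(r_i(\theta))-\varrho(\eps_i).
\]
Note that $|\nabla\varrho(r)|^2\le4/(t^2+|r|^2)$.

\emph{Mean.} Use
$\ln(1+y)=\int_0^\infty(1-e^{-\lambda y})e^{-\lambda}\lambda^{-1}d\lambda$
and~\eqref{eq:model}. Writing $a=a_i(\theta)$, we obtain
\[
\E Y_i=\int_0^\infty
\frac{1-\exp\big(-\frac\lambda2a^\top(t^2I+\lambda\Sigma_i)^{-1}a\big)}
{\det(I+\lambda\Sigma_i/t^2)^{1/2}}\,\frac{e^{-\lambda}}\lambda\,d\lambda .
\]
The integrand is at most $C|a|^2t^2e^{-\lambda}(t^2+\lambda\sigma_i^2)^{-2}$.
For $\lambda\le1$ it is at least a constant multiple of this expression,
because $|a|\le Ct$. Hence $\E Y_i\asymp|a|^2/(t^2+\sigma_i^2)$.
By~\eqref{eq:ident}, there are constants $c_1\le C_1$ such that
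\begin{equation}\label{eq:gap}
c_1(d/t)^2K_k\le\sum_i\E Y_i\le C_1(d/t)^2K_k .
\end{equation}

\emph{Variance.} Let $y_{ik}=t^2/\sigma_i^2$. The Poincar\'e inequality,
applied to each term of $Y_i$, gives $\operatorname{Var}Y_i\le C/y_{ik}$. This
is at most $C\min\{y_{ik},1/y_{ik}\}$ if $y_{ik}\ge1$, and also if $t\ge c$.

In the remaining case, the shortest path from $\theta^o$ to $\theta$ lies in
$\Theta^+$. Parametrize it by $[0,1]$. Along it,
$|\dot r_i|\le Ct(1+|E_in_i^\perp|)$, and this bound is independent of $r_i$.
The density of $r_i$ is at most $(2\pi\sigma_i^2)^{-1}$, so
\[
\E Y_i^2\le Ct^2\Big(\frac1{\sigma_i^2}+\frac1{2\pi\sigma_i^2}
\int_{|r|\le\sigma_i}\frac{dr}{t^2+|r|^2}\Big)\le Cy_{ik}(1-\ln y_{ik}).
\]
Now $K_k-K_{k+1}\asymp\sum_i\min\{y_{ik},1/y_{ik}\}$, and
$y(1-\ln y)\le2\sqrt y$ for $y\le1$. Splitting at $y_{ik}=N^{-2}$ gives
\begin{equation}\label{eq:var}
\sum_i\operatorname{Var}Y_i\le C\ell(K_k-K_{k+1})+Cs_k,\qquad
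s_k=\sum_i\sqrt{y_{ik}}\,\mathbf 1\{y_{ik}<N^{-2}\}.
\end{equation}
Summing a geometric series for each $i$ shows that $\sum_ks_k\le2$.

\emph{Induction.} Call round $k$ good if
$|\sum_i(Y_i-\E Y_i)|\le c_1K_k/16$ at all points of $\mathcal G_k$ within
$3t_k$ of $\theta^o$. This set of points is deterministic. Take
$\eta_0^2=c_1/(16C_1)$.

Suppose that $d(\theta_k,\theta^o)\le t_k$ and that round $k$ is good. All
candidates in~\eqref{eq:anneal} are within $3t_k$ of $\theta^o$. One is within
$\eta t_k$, and by~\eqref{eq:gap} it has $\sum_iY_i\le c_1K_k/8$. Any candidate
farther than $t_k/2$ has $\sum_iY_i\ge3c_1K_k/16$. Thus
$d(\theta_{k+1},\theta^o)\le t_{k+1}$. If all rounds $k<j$ are good, then
$d(\tilde\theta,\theta^o)\le t_j+\sum_{k\ge j}2t_k=5t_j$.

For (a), we may assume $K_j\ge1$. By Chebyshev's inequality
and~\eqref{eq:var}, the probability that some round $k<j$ is bad is at most
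\[
C\eta^{-6}\sum_{k<j}\frac{\ell(K_k-K_{k+1})+s_k}{K_k^2}
\le C\eta^{-6}\Big[\ell\sum_{k<j}\Big(\frac1{K_{k+1}}-\frac1{K_k}\Big)
+\frac2{K_j^2}\Big]\le\frac{C\eta^{-6}\ell}{K_j}.
\]

For (b), let $\mathcal E$ be the event that $|E_i|\le\ell\sigma_i$ for all $i$.
It holds w.o.p. Here and in Appendix~\ref{app:lin}, we apply~\eqref{eq:bern}
after multiplying the $i$-th summand by $\mathbf 1\{|E_i|\le\ell\sigma_i\}$.
The summands have fourth moments at most $N^C$, so this changes their means and
variances by at most $N^C\exp(-c\ell^2)$, which is negligible.

For large $N$, Assumption~\ref{as:3} provides $j\le j_{\max}$ with
$\ell^2/\sqrt S\le t_j<2\ell^2/\sqrt S\le\sigma_{\min}$. Then
$K_k\ge\ell^4/2$ for $k\le j$. On $\mathcal E$ we have $|Y_i|\le C\ell$,
and~\eqref{eq:var} is at most $C\ell K_k$. By~\eqref{eq:bern}, all deviations
are w.o.p.\ at most $C(\ell^{3/2}\sqrt{K_k}+\ell^3)=o(K_k)$. Hence every round
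$k<j$ is good. \hfill$\blacksquare$

\section{Proofs of Lemma~\ref{lem:dual} and
Theorem~\ref{thm:const}}\label{app:const}
Identify $r\in\R^2$ with $\zeta\in\mathbb C$. The shapes in
$\mathcal M_\alpha$ are parametrized by
\[
r^\top Mr=\frac{|\zeta+\mu\bar\zeta|^2}{1-|\mu|^2},\qquad
\mu\in\mathbb C,\quad|\mu|\le k:=\frac{\alpha-1}{\alpha+1}.
\]
Write $f_\mu$ for $f_M$. It is the restriction of
$\partial_1\ln|\zeta+\mu\bar\zeta|$ to the unit circle, so
$f_\mu=\operatorname{Re}\sum_{j\ge0}(1+\mu)(-\mu)^j
\exp(-\mathrm i(2j+1)\varphi)$. Parseval's identity gives
\begin{equation}\label{eq:kernel}
\ip{f_\mu}{f_{\mu'}}
=\operatorname{Re}\frac{(1+\mu)(1+\bar\mu')}{1-\mu\bar\mu'},\qquad
\|f_\mu\|^2=M_{11}=\frac{2(1+\operatorname{Re}\mu)}{1-|\mu|^2}-1 .
\end{equation}

\emph{Proof of Lemma~\ref{lem:dual}.} Since $\ip{f_0}{f_\mu}\ge1-k$ and
$\|f_0\|=1$, feasible measures have mass at most $1/(1-k)$. They form a weakly
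compact set, so a maximizer exists. By scaling, it has $\|f_{\nu^x}\|=1$. The
unit mass at $M=I$ gives $\gamma(x)\ge1+x$. Convexity and the subgradient claim
hold because $\gamma$ is a maximum of affine functions with slopes $|\nu|$.

Adding a mass $s>0$ at $M$ to $\nu^x$ and rescaling shows that
\[
\gamma(x)+s(x+M_{11})\le\gamma(x)\|f_{\nu^x}+sf_M\| .
\]
Differentiating at $s=0$ gives~\eqref{eq:cert}. For $x<x'$, integrate
\eqref{eq:cert} at $x'$ against $\nu^x$ to get
$\ip{g^{x'}}{g^x}\ge\gamma(x)^2$. Hence
$\|g^{x'}-g^x\|^2\le\gamma(x')^2-\gamma(x)^2$. Since $\gamma$ is Lipschitz,
continuity follows. \hfill$\blacksquare$

\emph{Proof of Theorem~\ref{thm:const}.} If $\alpha=1$, then $\gamma(x)=1+x$
and $T=1$. In general, point masses give
$\gamma(x)\ge(x+M_{11})/\sqrt{M_{11}}$. Taking $M_{11}=\alpha$ for $x\le1$ and
$M_{11}=1/\alpha$ for $x\ge1$ yields $T\le2/(\alpha+1)$. This is the stated
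lower bound on $\cs$.

For the upper bound, note that $\gamma(x)\le\|g\|$ for any $g$
satisfying~\eqref{eq:cert}. Let
$\Gamma=2/(1-k^2)=(\alpha+1)^2/(2\alpha)$. By~\eqref{eq:kernel},
\begin{equation}\label{eq:two}
\ip{\Gamma f_0}{f_\mu}\ge1+M_{11},\qquad
\ip{\alpha f_{-k}}{f_\mu}\ge1 .
\end{equation}
For the second inequality, the map $\mu\mapsto(1+\mu)/(1+k\mu)$ sends
$\{|\mu|\le k\}$ to a disc symmetric about the real axis. Its leftmost point is
$1/(1+k)$, and $\alpha(1-k)=1+k$.

For $x\le1$ we have $x+M_{11}\le(1+M_{11})(x+\alpha)/(1+\alpha)$. Thus
$\gamma(x)\le\Gamma(x+\alpha)/(1+\alpha)$, and
$\int_0^1\gamma^{-2}\ge4\alpha/(\alpha+1)^3$. For $x=1+y$ with $y\ge0$, the
function $g=\Gamma f_0+y\alpha f_{-k}$ satisfies~\eqref{eq:cert}
by~\eqref{eq:two}. Therefore
\[
\gamma(1+y)^2\le\|g\|^2=\Gamma^2+2(\alpha+1)y+\alpha y^2 .
\]
The integral of the reciprocal over $y\ge0$ is the arctangent term in the
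theorem. This proves the upper bound, which also gives
$T\ge(1-O(\alpha^{-1/2}))\pi\alpha^{-3/2}$.

Finally, let $\nu_0$ be the uniform probability measure on $|\mu|=k$. Then
$f_{\nu_0}=f_0$ and $\int(1+M_{11})d\nu_0=\Gamma$. In particular
$\gamma\ge\Gamma-1\ge\alpha/2$. Let $\nu$ be $\Gamma\nu_0$ plus a mass
$y\alpha$ at $\mu=-k$. Then $f_\nu=g$ and
\[
\int(1+y+M_{11})\,d\nu\ge\Gamma^2+\alpha y^2,\qquad
\|g\|^2\le(1+2\alpha^{-1/2})(\Gamma^2+\alpha y^2).
\]
It follows that
\[
T\le\frac4{\alpha^2}+(1+2\alpha^{-1/2})
\int_0^\infty\frac{dy}{\Gamma^2+\alpha y^2}
=(1+O(\alpha^{-1/2}))\,\pi\alpha^{-3/2}. \tag*{$\blacksquare$}
\]

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}
All bounds on random quantities below hold w.o.p. On $\mathcal E$, the first
three derivatives of each $r_i$ are $\lesssim1$. By
Theorem~\ref{thm:init}(b), $\delta\lesssim S^{-1/2}\le h/\sqrt\kappa$. Thus,
along the path from $\theta^o$ to $\tilde\theta$, every residual moves by
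$\lesssim h/\sqrt\kappa$.

\emph{Precision.} Assumption~\ref{as:3} gives
$h^2/\sigma_{\min}^2\le2/\kappa$. For $h/2\le t\le2h$, the number of $i$ with
$|\eps_i|\le t$ therefore has mean $\kappa(t/h)^2(1+O(1/\kappa))$.
By~\eqref{eq:bern}, its deviation from the mean is $\lesssim\sqrt\kappa$. Apply
this at $t=h(1\pm\ell^C/\sqrt\kappa)$, with $C$ large, and add the movement of
the residuals. We obtain $\hat h/h-1\lesssim\kappa^{-1/2}$, which proves the
claim for $\hat S$.

The switching factors in $\Psi^{\hat h}$ and $\Psi^h$ consequently differ by
$\lesssim\kappa^{-1/2}$, and both vanish when $\rho_b<h/2$. It suffices to
prove the remaining bounds without these factors, for one atom $b$ of scale
$t=\rho_b\in[h/2,\ell]$.

\emph{Active features.} The function $\Psi_b$ is supported on
$t/2\le|r|\le2t$. Any fixed partial derivative of it with order $j$ in $r$ is
$\lesssim t^{-1-j}$. Along the path, only features in
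$\mathcal A=\{i:|\eps_i|\le3t\}$ contribute, and
\[
\mathbb P(i\in\mathcal A)\le\min\{1,5t^2/\sigma_i^2\}\le3t/\sigma_i .
\]
This already gives $A,B\lesssim S$. Let $\mathcal A'$ be the set of lines in
$\mathcal A$. Since
$\sum_{\rm lines}\sigma_i^{-1}\le\sqrt{mS}\le S/\kappa$,
inequality~\eqref{eq:bern} yields
\begin{equation}\label{eq:counts}
|\mathcal A|\lesssim t^2S,\qquad
|\mathcal A'|\lesssim tS/\kappa+1,\qquad
\sum_{i\in\mathcal A'}\sigma_i\lesssim t^2S/\kappa+1 .
\end{equation}
We will repeatedly use $t^{-2}\le2S/\kappa$. In particular,
$z_b\lesssim\sqrt S+1/t\lesssim\sqrt S$.

\emph{Value at the true pose.} Let
$Z(\theta)=\sum_i\Psi_b(Dr_i(\theta),r_i(\theta))$ and
$J_i'=Dr_i(\theta^o)$. For points, $J_i'=J_i$. For lines, $J_i'-J_i$ is a
bounded linear function of $E_in_i(\theta^o)^\perp$, so it is independent of
$\eps_i$. By oddness, the terms of $Z(\theta^o)-z_b$ are centered. Their
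variances sum to
$\lesssim\sum_{\rm lines}\sigma_i^2t^{-2}\mathbb P(i\in\mathcal A)\le5m$.
Hence
\[
Z(\theta^o)-z_b\lesssim\sqrt m+1/t\lesssim\sqrt{S/\kappa}.
\]

\emph{Derivative at the true pose.} We have
\[
DZ(\theta^o)=\sum_i\partial_r\Psi_b(J_i',\eps_i)J_i'
+\sum_i\partial_J\Psi_b(J_i',\eps_i)\,D^2r_i(\theta^o).
\]
In the second sum, the points contribute centered terms with total
$\lesssim\sqrt S\le S/\kappa$. The lines contribute
$\lesssim|\mathcal A'|/t\lesssim S/\kappa$. In the first sum, replacing $J_i'$
by $J_i$ costs
$\lesssim t^{-2}\sum_{\mathcal A'}\sigma_i\lesssim S/\kappa$. After this
replacement, its mean is the row $A_b$, and its deviation is
$\lesssim\sqrt S/t+t^{-2}\lesssim S/\sqrt\kappa$.

\emph{Moving to $\tilde\theta$.} By~\eqref{eq:counts}, the second-order Taylor
remainder of $Z$ is
\[
\lesssim|\mathcal A|\,t^{-3}|\delta|^2\lesssim1/t\lesssim\sqrt{S/\kappa}.
\]
This proves the expansion of $\hat z$. Moving the first sum in $DZ$ from
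$\theta^o$ to $\tilde\theta$ changes it by
$\lesssim|\mathcal A|t^{-3}|\delta|\lesssim S/\sqrt\kappa$, which proves the
claim for $\hat A$. A product $\Psi_b\Psi_{b'}$ vanishes unless
$\rho_{b'}\asymp t$, and it obeys the same support and derivative bounds as
$\partial_r\Psi_b$. The argument for $\hat A$ therefore also proves the claim
for $\hat B$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}
\emph{Step 1: reduction to a test score.} Fix a unit vector $v\in\R^6$ and let
$U=\sum_iU_i$, where $U_i=(J_iv)^\top\Sigma_i^{-1}\eps_i$. Then
$\E U^2=v^\top Fv$, and Gaussian integration by parts gives $Av=\E[zU]$.
Completing the square shows that
\begin{equation}\label{eq:proj}
v^\top Gv=v^\top Fv-\min_{\beta\in\R^P}
\Big\{\E(\beta^\top z-U)^2+\frac{S|\beta|^2}{P\ell^4}\Big\}.
\end{equation}
In particular $G\preceq F$.

Consider a function $y(J,u,e)$, one for each feature type, defined for
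$|J|\le C$ and $|e|=1$. Suppose that it is odd in $e$, bounded by $C\ell$ and
$C\ell$-Lipschitz, and that it vanishes unless $4h\le\exp u\le2\sqrt\ell$. Put
\[
Y=\sum_iY_i,\qquad Y_i=y(J_i,\ln|\eps_i|,\eps_i/|\eps_i|)/|\eps_i| .
\]
Let $\beta_b$ be a value of $y$ on the support of the corresponding $\Phi_k$,
or zero if this support misses the domain of $y$. For large $N$, all indices
with nonzero coefficients are retained and have switching factor one. The
$\Phi_k$ form a partition of unity of mesh $\ell^{-4}$ and $y$ is odd, so
$|r|\beta^\top\Psi^h$ differs from $y$ by at most $C\ell^{-3}$. Therefore
\[
\E(\beta^\top z-Y)^2\le C\ell^{-6}\sum_i\sigma_i^{-2}
\int_h^\ell\frac{d\rho}\rho\le C\ell^{-5}S,\qquad |\beta|^2\le CP\ell^2 .
\]
If $\E Y^2\le CS$, then~\eqref{eq:proj} gives
\begin{equation}\label{eq:test}
v^\top Gv\ge\sum_i\big(2\E[Y_iU_i]-\E Y_i^2\big)-CS/\ell^2 .
\end{equation}

If $\Sigma_i$ depends only on the type, take $Y_i=\chi(|\eps_i|)U_i$. Here
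$0\le\chi\le1$ is Lipschitz in $\ln\rho$, equals one on
$[8h,\sigma_i\sqrt\ell]$ and vanishes outside $[4h,2\sigma_i\sqrt\ell]$. This
choice is admissible and $\E(Y-U)^2=o(S)$. Thus $G\succeq(1-o(1))F$.

\emph{Step 2: an angular profile.} Fix $0<\Lambda<\Lambda'<2T$. Define a
bounded continuous function $x(s)$ on $[0,1]$ by
\[
\int_0^{x(s)}\gamma^{-2}=\Lambda'(1-s)/2,
\]
and set $g_s=\Lambda'g^{x(s)}$. Since $x'(s)=-\Lambda'\gamma(x(s))^2/2$, we
have $\int_s^1\|g_{s'}\|^2ds'=2\Lambda'x(s)$. By~\eqref{eq:cert}, the
inequality
\begin{equation}\label{eq:ric}
2\ip{g_s}{f_M}-\int_s^1\|g_{s'}\|^2ds'\ge2\Lambda M_{11}
\qquad(0\le s\le1,\ M\in\mathcal M_\alpha)
\end{equation}
holds even with $\Lambda'$ in place of $\Lambda$.

The path $s\mapsto g_s$ is continuous in $L^2$. It can be approximated in
$L^2$, uniformly in $s$, by a function that is smooth in $(s,\varphi)$ and odd
on the circle. Since $M_{11}\ge1/\alpha$, a close enough approximation still
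satisfies~\eqref{eq:ric}. We use this smooth function, which does not depend on
$N$, from now on.

\emph{Step 3: spreading the profile over scales.} Let
\[
H=\sqrt{\ell N/S}\le\sqrt\ell,\qquad
L=\ln(H/h)=(\tfrac12+o(1))\ell,\qquad s(\rho)=\ln(H/\rho)/L .
\]
Take a cutoff $0\le\chi\le1$, Lipschitz in $\ln\rho$, that equals one on
$[8h,H/2]$ and vanishes outside $[4h,H]$. For $w=Jv$, let $O_w$ be the rotation
taking $(1,0)^\top$ to $w/|w|$. Define
\[
y(J,\ln\rho,O_we_\varphi)=|w|\,\chi(\rho)\,g_{s(\rho)}(\varphi)/L,
\]
with $y=0$ when $w=0$. For a fixed last argument, this function is positively
homogeneous of degree one in $w$ and smooth for $w\ne0$. It is therefore
Lipschitz and admissible in Step~1.

Fix a feature with $w=J_iv\ne0$, and write $\sigma=\sigma_i$,
$M=O_w^\top M_iO_w$ and $Q=e_\varphi^\top Me_\varphi\in[1/\alpha,\alpha]$. In
polar coordinates for $O_w^\top\eps_i$,
\begin{align*}
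\E[Y_iU_i]&=\frac{|w|^2}{2\pi\sigma^2L}\int_0^{2\pi}f_M(\varphi)
\int_0^\infty\chi(\rho)g_{s(\rho)}(\varphi)\,\frac{\rho Q}{\sigma^2}
\exp\Big(-\frac{\rho^2Q}{2\sigma^2}\Big)d\rho\,d\varphi,\\
\E Y_i^2&=\frac{|w|^2}{2\pi\sigma^2L^2}\int_0^{2\pi}\int_0^\infty
\chi(\rho)^2g_{s(\rho)}(\varphi)^2
\exp\Big(-\frac{\rho^2Q}{2\sigma^2}\Big)\frac{d\rho}\rho\,d\varphi .
\end{align*}
Both are $O(\sigma^{-2}/L)$. Features with $\sigma>H\ell^{-1/4}$ have total
precision at most $S/\sqrt\ell$. They contribute $o(S/L)$
to~\eqref{eq:test} and $o(S)$ to $v^\top Fv$.

For all other features, $\sigma/h\to\infty$ and $H/\sigma\to\infty$ uniformly.
The first inner integral is an average against a Rayleigh density of scale
$\sigma/\sqrt Q$, so it equals $g_{s(\sigma)}(\varphi)+o(1)$. In the second,
the range $\rho>\sigma$ contributes $O(1)$. On $\rho\le\sigma$ we bound the
exponential by one and substitute $|d\rho/\rho|=L\,|ds|$.
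Using~\eqref{eq:ric}, we get
\[
2\E[Y_iU_i]-\E Y_i^2\ge\frac{|w|^2}{2\sigma^2L}
\Big(2\ip{g_{s(\sigma)}}{f_M}-\int_{s(\sigma)}^1\|g_s\|^2ds-o(1)\Big)
\ge\frac{\Lambda-o(1)}L\,w^\top\Sigma_i^{-1}w .
\]
Summing in~\eqref{eq:test} gives $G\succeq(\Lambda-o(1))F/L$. Since $\Lambda$
can be arbitrarily close to $2T$ and $L\sim\ell/2$, the lemma follows.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The ridge term gives $W\lesssim1/S$, and Lemma~\ref{lem:info} gives
$G^{-1}\lesssim1/S$. By Lemma~\ref{lem:lin} and the identity
$X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, w.o.p.
\[
\hat G-G\lesssim S/\sqrt\kappa,\qquad
\hat W-W,\ \hat G^{-1}-G^{-1}\lesssim1/(S\sqrt\kappa).
\]
Let $\Delta_0=-G^{-1}A^\top Wz$. The step in~\eqref{eq:step} then equals
$-\delta+\Delta_0$, up to an error $\lesssim(\kappa S)^{-1/2}$. Both the step
and $\delta$ are $\lesssim S^{-1/2}$. Hence~\eqref{eq:bch} gives
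$\Delta-\Delta_0\lesssim(\kappa S)^{-1/2}$ w.o.p.

On the exceptional event, $|\Delta|\le C$ and $|\Delta_0|\le N^C$. Since
$S\le N^C$, we conclude that $\E|\Delta-\Delta_0|^2=o(1/S)$. Also
$B\preceq W^{-1}$, so $\E[\Delta_0\Delta_0^\top]\preceq G^{-1}$. Because
$G^{-1}\succeq F^{-1}\succeq cI/S$, it follows that
\[
\E[\Delta\Delta^\top]\preceq(1+o(1))G^{-1}.
\]
Lemma~\ref{lem:info} now gives both MSE bounds.

Finally, $G^{1/2}\Delta_0$ has covariance at most $I$. It is a sum of
independent centered vectors, each $\lesssim1/(h\sqrt S)\le\kappa^{-1/2}$. By
Lindeberg's theorem, every sequence of instances has a subsequence along which
it converges to $\mathcal N(0,V)$ with $V\preceq I$. The squared norm of this
limit is stochastically at most $\chi_6^2$. Since
$\Delta^\top\hat G\Delta-|G^{1/2}\Delta_0|^2\to0$ in probability, the coverage
claim follows. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
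\emph{Step 1: a path of shape measures.} For $0<s\le1$, define $x(s)$ by
$\int_{x(s)}^\infty\gamma^{-2}=Ts$. For an integer $k$, let
$\nu_s=\nu^{x(\lceil ks\rceil/k)}$. This is a step function of $s$ with
$\|f_{\nu_s}\|=1$ and $|\nu_s|\le C$. Put
\[
\Omega_k=2\int_0^1\Big(\int M_{11}\,d\nu_s\Big)\int_0^s|\nu_{s'}|\,ds'\,ds .
\]
Suppose $\gamma$ is differentiable at $x=x(s)$. As $k\to\infty$,
Lemma~\ref{lem:dual} gives $|\nu_s|\to\gamma'(x)$ and
$\int M_{11}d\nu_s\to\gamma(x)-x\gamma'(x)$. We have
$|ds|=|dx|/(T\gamma^2)$ and $\int_x^\infty\gamma'/\gamma^2=1/\gamma(x)$.
Bounded convergence yields
\begin{equation}\label{eq:omega}
\Omega_k\to\frac2{T^2}\int_0^\infty\frac{\gamma-x\gamma'}{\gamma^3}\,dx
=\frac1T,
\end{equation}
because $\int_0^\infty x\gamma'\gamma^{-3}dx=T/2$ by parts. Fix $k$ until the
end of the proof.

\emph{Step 2: a noise distribution.} In this appendix set
\[
h=N^{-1/2},\qquad H=\kappa^{-2},\qquad L=\ln(H/h)=(\tfrac12+o(1))\ell .
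\]
Let $Q=Q(s,M)=H^{-2}\exp(2Ls)M$ and $d\xi=d\nu_s(M)\,ds$. Define
\[
\psi(r)=\int\exp(-r^\top Qr/2)\,d\xi,\qquad
Z=\int_{\R^2}\psi^2,\qquad p=\psi^2/Z .
\]
Expanding the square shows that $p$ is a mixture of centered Gaussians. Their
covariances are $\Sigma=(Q+Q')^{-1}$, and the mixing law is
$2\pi Z^{-1}\sigma^2d\xi\,d\xi'$, where $\sigma^2=\sqrt{\det\Sigma}$. The
condition $\lambda_{\max}\le\alpha^2\lambda_{\min}$ is preserved under sums of
positive definite matrices. Hence every $\Sigma$ has an admissible shape. Also
$h^2/(2\alpha)\le\sigma^2\le H^2$.

For $s>s'$, the matrix $Q$ dominates $Q'$ as $L\to\infty$, so
$\sigma^2(Q+Q')_{11}\to M_{11}$. This quantity is at most $\alpha$. Therefore
\begin{equation}\label{eq:oracle}
\E[\Sigma^{-1}]_{11}=\frac{2\pi}Z(\Omega_k+o(1)).
\end{equation}

The diagonal entries of the location Fisher information of $p$ are
$\mathcal I_{jj}=4Z^{-1}\int(\partial_j\psi)^2$. The Dirichlet integral is
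scale invariant in the plane, so
\[
\int(\partial_1\psi)^2=\iint\mathcal K\big(M,M',L(s'-s)\big)\,d\xi\,d\xi',
\]
where
\[
\mathcal K(M,M',u)=\int\partial_1\big[\exp(-r^\top Mr/2)\big]\,
\partial_1\big[\exp(-e^{2u}r^\top M'r/2)\big]\,dr .
\]
For $u\le0$, the second factor is at most $Ce^{2u}|r|$ in absolute value. By
symmetry, $|\mathcal K|\le Ce^{-2|u|}$. The integral of the second factor over
$u\in\R$ is $-f_{M'}(\varphi)/|r|$. Integrating next in polar coordinates gives
$\int\mathcal K\,du=\pi\ip{f_M}{f_{M'}}$. Since $\nu_s$ is a step function,
dominated convergence gives
\[
L\int(\partial_1\psi)^2\to\pi\int_0^1\|f_{\nu_s}\|^2ds=\pi .
\]
The same decay bound gives $\int(\partial_2\psi)^2\le C/L$. Combining these
facts with~\eqref{eq:oracle} and $Z\le CH^2$, we obtain
\begin{equation}\label{eq:ratio}
\frac{\E[\Sigma^{-1}]_{11}}{\mathcal I_{11}}
=\Big(\frac{\Omega_k}4+o(1)\Big)\ell,\qquad
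\mathcal I_{22}\le C\mathcal I_{11},\qquad \mathcal I_{11}\to\infty .
\end{equation}

\emph{Step 3: a prior on instances.} Use stars for the reference instance of
the regular map. Fix a unit vector $v\in\R^6$. Let $w_i=J_i^*v$, and let $O_i$
be a rotation with $w_i=|w_i|O_i(1,0)^\top$. Draw the $\Sigma_i$ independently,
with $O_i^\top\Sigma_iO_i$ distributed as in Step~2. Put
\[
\bar F=\sum_iJ_i^{*\top}\E[\Sigma_i^{-1}]J_i^*,\qquad
\bar f=v^\top\bar Fv=\E[\Sigma^{-1}]_{11}\sum_i|w_i|^2 .
\]
Regularity gives $\sum_i|w_i|^2\asymp N$, and all eigenvalues of $\bar F$ are
$\asymp N\E\sigma^{-2}$.

Fix $R>0$ and let $b=R\sqrt{\ell/\bar f}=o(H)$. Draw $\vartheta\in[-b,b]$ from
the prior in~\eqref{eq:vt}, and set $\theta^o=\theta^*\oplus\vartheta v$. For
each line, project $p_i^*,q_i^*$ orthogonally onto the image line of
$\theta^o$. Then shift them along that line by a vector drawn from
$\mathcal N(0,\ell^{-2}I-\Sigma_i)$, and take the results as the true
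endpoints. These shifts prevent the tangential errors from revealing
$\Sigma_i$.

\emph{Step 4: the instances are admissible.} We claim that, with probability
$1-o(1)$, Assumptions~\ref{as:1}--\ref{as:3} hold and
$F-\bar F=o(\bar f)$.

Assumption~\ref{as:3} holds for large $N$, since $S\ge N\kappa^4$ and
$\sigma_{\min}^{-2}\le2\alpha N$. With probability $1-o(1)$, all endpoint
shifts are $O(\ell^{-1/2})$. Then Assumption~\ref{as:1} holds, and uniformly
$a_i=a_i^*+o(1)$ and $J_i=J_i^*+o(1)$.

For any $t$, the weights $(t^2+\sigma_i^2)^{-1}$ are i.i.d., and their possible
values differ by a factor of at most $2\alpha N/\kappa^4$. By Chebyshev's
inequality, the weighted average of a bounded deterministic sequence is within
$1/\ell$ of its unweighted average, except with probability
$C\ell^2\kappa^{-4}$. The same variance bound at $t=0$ gives
$F-\bar F=o(\bar f)$.

Take a geometric grid of ratio $1+1/\ell$ in $[h/\ell,\ell H]$. It has
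$O(\ell^2)$ points, and for every $t\ge0$ the normalized weights are within a
factor $1+O(1/\ell)$ of those at a grid point. Weighted and unweighted averages
thus agree up to $o(1)$ for all $t$ at once.

Fix a small $\varepsilon>0$. Apply this conclusion to the entries of
$J_i^{*\top}J_i^*$, and to $|a_i^*(\theta')|^2$ for $\theta'$ in a finite
$\varepsilon^3$-net of $\Theta^+$. Write $d=d(\theta,\theta^o)$. If
$d\le\varepsilon$, then
\[
|a_i(\theta)|^2=|J_i^*(\theta\ominus\theta^o)|^2+(O(\varepsilon)+o(1))d^2 .
\]
If $d>\varepsilon$, the nearest net point satisfies
$|a_i(\theta)|^2=|a_i^*(\theta')|^2+(O(\varepsilon)+o(1))d^2$. In both cases,
regularity shows that the weighted average of $|a_i(\theta)|^2$ is at least
$(2c_0-C\varepsilon-o(1))d^2$. For small $\varepsilon$ this
is~\eqref{eq:ident}, and the claim is proved.

\emph{Step 5: information about $\vartheta$.} Integrate out the covariances and
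the shifts. The features remain independent. A point has density
$p(O_i^\top r_i)$, with $r_i$ evaluated at $\theta^*\oplus\vartheta v$, and
$\partial_\vartheta r_i=w_i+O(b)$.

For a line, let $\tau_i\in\R^2$ consist of the components of $p_i-p_i^*$ and
$q_i-q_i^*$ along the projected line. For each $\vartheta$, the map
$(p_i,q_i)\mapsto(r_i,\tau_i)$ is an isometry. By construction, $r_i$ has
density $p(O_i^\top\,\cdot\,)$, and $\tau_i\sim\mathcal N(0,\ell^{-2}I)$ is
independent of it. With the observations held fixed,
\[
\partial_\vartheta r_i=w_i+O(b+|\tau_i|),\qquad
\partial_\vartheta\tau_i=O(b+|r_i|).
\]
The score of the line is
\[
(\nabla\ln p)(O_i^\top r_i)^\top O_i^\top\partial_\vartheta r_i
-\ell^2\tau_i^\top\partial_\vartheta\tau_i .
\]
Its last term has $L^2$ norm $O(\ell H)=o(1)$. By~\eqref{eq:ratio}, the score
of either type of feature therefore has $L^2$ norm at most
$(|w_i|+o(1))\sqrt{\mathcal I_{11}}$. The total Fisher information is at most
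\begin{equation}\label{eq:total}
(1+o(1))\,\mathcal I_{11}\sum_i|w_i|^2
=\Big(\frac4{\Omega_k}+o(1)\Big)\frac{\bar f}\ell .
\end{equation}

\emph{Step 6: conclusion.} Suppose an estimator satisfies
$\E[\Delta\Delta^\top]\preceq\Pi F^{-1}$ on every admissible instance. Let
$u=\bar Fv/\bar f$, so that $u^\top v=1$, $|u|\le C$ and
$u^\top\bar F^{-1}u=1/\bar f$. Let $\hat\vartheta$ be
$u^\top(\hat\theta\ominus\theta^*)$, clipped to $[-b,b]$. Then
\[
|\hat\vartheta-\vartheta|\le|u^\top\Delta|+Cb|\Delta| .
\]
This follows from~\eqref{eq:bch} if $|\Delta|\le1$, and from the clipping
otherwise.

On the instances described in Step~4, the MSE of $\hat\vartheta$ is thus at
most $(1+o(1))\Pi/\bar f$. The other instances contribute
$o(b^2)=o(\ell/\bar f)$ to the Bayes risk. Comparing with~\eqref{eq:vt}
and~\eqref{eq:total} gives
\[
\liminf_{N\to\infty}\frac{\Pi_N(\alpha)}\ell
\ge\Big(\frac4{\Omega_k}+\frac{\pi^2}{R^2}\Big)^{-1}.
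\]
Let $R\to\infty$ and then $k\to\infty$. By~\eqref{eq:omega}, the right side
tends to $1/(4T)=\cs(\alpha)$. \hfill$\blacksquare$

\end{document}
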